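# Spurious Local Minimizers and Divergence of a Semismooth Newton Method for Minimizing a Sum of Euclidean Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Fischer–Burmeister merit function used by Zhou, Toh and Sun to minimize a sum of $m$ Euclidean norms of $d$-vectors in $n$ variables. They asked when its stationary points are solutions, and when their damped Newton method has bounded iterates. Under a rank condition, for almost every choice of the constant terms, and with the variables measured in a sufficiently small unit, we show that the merit function has exactly $\sum_{k>n/d}\binom mk$ local minimizers that are not solutions. For single facility location this number is $2^m-m-1$. Without a change of unit, a class of random location problems with symmetrically distributed sites has at least $(1-o(1))2^m$ such minimizers with high probability. Each of the minimizers counted attracts the method from an open set. We also give a planar problem with three noncollinear sites on which the iterates are unbounded for an open set of starting points.

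**Key Words.** sum of norms, Fischer–Burmeister function, merit function, local minimizer, semismooth Newton method, divergence

**AMS(MOS) subject classifications.** 90C33, 90C30, 65H10.

## 1 Introduction

Consider the convex problem

$$\min_{x\in\Re^n}\ f(x)=\sum_{i=1}^m\|r_i(x)\|,\qquad r_i(x)=a_i-A_i^Tx, \tag{1.1}$$

where $a_i\in\Re^d$ and $A_i\in\Re^{n\times d}$. Write $A=[A_1,\cdots,A_m]$, $a=(a_1;\cdots;a_m)$ and $M=\{1,\cdots,m\}$. The Euclidean single facility location (ESFL) problem with sites $c_i$ and weights $\omega_i>0$ is the case $n=d$, $A_i=\omega_iI$, $a_i=\omega_ic_i$.

Let $\psi(p,q)=\sqrt{p^2+q^2}-p-q$ be the Fischer–Burmeister function [5]. Zhou, Toh and Sun [11] expressed the optimality conditions of (1.1), and of its linearly constrained version, as an equation $\Phi(u)=0$. For (1.1) the unknown is $u=(x;y;\lambda)\in\Re^{n+md+m}$, and

$$\Phi(u)=\begin{pmatrix}Ay\\ \lambda_iy_i-r_i(x),\ i\in M\\ \psi(\lambda_i,1-\|y_i\|^2),\ i\in M\end{pmatrix},\qquad \Theta(u)=\frac12\|\Phi(u)\|^2 . \tag{1.2}$$

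We call a local minimizer of the merit function $\Theta$ *spurious* if $\Theta$ is positive there.

Several quadratically convergent methods are known for (1.1); see [9, 10, 12], and [7] for the ESFL problem. Two are proposed in [11]: a smoothing method, and a damped Newton method for (1.2) adapted from De Luca, Facchinei and Kanzow [2]. The global result for the second method is that its accumulation points are stationary for $\Theta$. Section 7 of [11] leaves two questions open. When is a stationary point of $\Theta$ a zero of $\Phi$? When are the iterates bounded?

For monotone complementarity problems, all stationary points of the Fischer–Burmeister merit function are solutions [6]. Sufficient conditions for general KKT systems appear in [3]. The closest earlier negative result is in Facchinei, Fischer, Kanzow and Peng [4]. They point out that negative multipliers can produce a stationary point that is not a solution, even for a strongly monotone problem, and they therefore impose sign constraints. We know of no earlier count of spurious local minimizers for such a merit function, and of no earlier answer to the two questions for (1.1).

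In this paper we show that almost every sign pattern of $\lambda$ can carry its own spurious minimizer. On a set $N$ of negative multipliers, the merit function conceals a second convex problem,

$$\min_x\ \sum_{i\in N}L(\|r_i(x)\|). \tag{1.3}$$

Here $L$ is an explicit function, independent of the data, which is quadratic near zero and grows with exponent $4/3$. The terms outside $N$ are ignored. This leads to the following results.

* Under a rank condition, for almost every $a$, and after $x$ is expressed in a sufficiently small unit, the spurious minimizers correspond bijectively to the sets $N$ with $d|N|>n$ (Theorem 4.1).
* For equally weighted random sites, drawn from a symmetric distribution whose compact support avoids its center, all but an exponentially small fraction of the $2^m$ patterns occur with high probability. No rescaling is needed (Theorem 4.2).
* Each of these minimizers attracts the damped Newton method, for every choice of its parameters (Theorem 5.1). For a family of ESFL problems and backtracking factor $1/2$, the method is trapped even from an open set of points with $\lambda_i>0$ and $\|y_i\|<1$ (Example 3).
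* On a planar ESFL problem with three noncollinear sites, the iterates are unbounded for an open set of starting points (Theorem 5.2 and Example 4).

Planar ESFL problems with distinct noncollinear sites satisfy all the regularity assumptions (A1)–(A4) of [11]; see [11, Remark 2]. Under those assumptions, therefore, the global result for the damped method can be strengthened neither to convergence to a solution nor to boundedness, even for almost all starting points.

Section 2 analyzes the stationarity conditions, and section 3 derives (1.3). We count the spurious minimizers in section 4 and study the method in section 5. Section 6 contains examples, and section 7 concludes.

### 1.1 Notation and Terminology

For $N\subseteq M$, let $A_N=[A_i,\ i\in N]$. Define

$$h(r,y,\lambda)=\frac12\|\lambda y-r\|^2+\frac12\psi(\lambda,1-\|y\|^2)^2,\qquad r,y\in\Re^d,\ \lambda\in\Re,$$

$$\Theta_\varepsilon(u)=\frac{\varepsilon^2}2\|Ay\|^2+\sum_{i=1}^mh(r_i(x),y_i,\lambda_i),\qquad 0\le\varepsilon\le1. \tag{1.4}$$

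Thus $\Theta=\Theta_1$. For $\varepsilon>0$, the change of unit $x=\varepsilon\xi$ turns (1.1) into an equivalent problem $(P_\varepsilon)$ with data $(\varepsilon A,a)$. Its merit function is $\Theta_\varepsilon(\varepsilon\xi;y;\lambda)$. We always record points of $(P_\varepsilon)$ in the variable $x=\varepsilon\xi$.

Near a point with all $\lambda_i\neq0$, the function $\Theta_\varepsilon$ is smooth. Such a point is a *nondegenerate minimizer* if the gradient vanishes and the Hessian is positive definite. It is spurious if some $\lambda_i<0$.

Put $(\alpha,\beta)=-\nabla\psi(p,q)\in[0,2]^2$, with $(\alpha,\beta)=(1,1)$ at the origin. The function $\psi$ is convex and has the following elementary properties.

**(F1)** If $\psi\ne0$, then $\alpha\beta>0$.

**(F2)** If $p<0$, then $\alpha\ge1$ and $\psi\ge|p|$. If $q<0$, then $\beta\ge1$ and $\psi\ge|q|$.

**(F3)** If $p,q\ge0$, then $-q\le\psi\le0$ and $\beta\le1$.

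**(F4)** The gradient of $\frac12\psi^2$ is Lipschitz continuous, say with constant $K_0$.

The last property holds because $\psi^2$ is positively homogeneous of degree two and smooth away from the origin.

## 2 Stationarity Conditions

Let $e_i=\lambda_iy_i-r_i(x)$, and let $\varphi_i,\alpha_i,\beta_i$ be the values of $\psi,\alpha,\beta$ at $(\lambda_i,1-\|y_i\|^2)$. Setting the partial gradients of $\Theta_\varepsilon$ in $x$, $y_i$ and $\lambda_i$ to zero gives, respectively,

$$Ae=0, \tag{2.1}$$

$$\varepsilon^2A_i^TAy+\lambda_ie_i+2\varphi_i\beta_iy_i=0, \tag{2.2}$$

$$e_i^Ty_i-\varphi_i\alpha_i=0. \tag{2.3}$$

The first lemma uses a standard argument; compare [3, 4, 6].

**Lemma 2.1** *Let $u$ be a stationary point of $\Theta_\varepsilon$, where $\varepsilon>0$. Suppose that*

$$\sum_i\lambda_i\|z_i\|^2>0\quad\text{for all } z\ne0\text{ with }Az=0. \tag{2.4}$$

*Then $\Theta_\varepsilon(u)=0$.*

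**Proof.** Multiply (2.2) by $e_i^T$, sum over $i$, and use (2.1) and (2.3). This gives

$$\sum_i\left(\lambda_i\|e_i\|^2+2\alpha_i\beta_i\varphi_i^2\right)=0 .$$

By (2.1), (2.4) and (F1), we have $e=0$ and $\varphi=0$. Then (2.2) gives $A^TAy=0$, so $Ay=0$. ∎

We shall use the following rank condition.

**(B1)** $md>n$, and $\operatorname{rank}A_N=\min\{n,d|N|\}$ for every $N\subseteq M$.

When $md>n$, it holds for almost every $A$. It also holds for every ESFL problem with $m\ge2$.

**Lemma 2.2** *Assume (B1). Let $\varepsilon_k\downarrow0$, and let $u^k$ be a stationary point of $\Theta_{\varepsilon_k}$ with $\Theta_{\varepsilon_k}(u^k)>0$. Then $\{u^k\}$ is bounded.*

**Proof.** We suppress the index $k$. Multiplying (2.1) by $x^T$ and (2.2) by $y_i^T$, and adding, we get

$$\varepsilon^2\|Ay\|^2+\|e\|^2+a^Te+2\sum_i\varphi_i\beta_i\|y_i\|^2=0 .$$

By (F2) and (F3),

$$\|e\|^2+a^Te+2\sum_i\|y_i\|^2\max\{0,\|y_i\|^2-1\}\le2m .$$

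Hence $e$ and $y$ are bounded. If $\lambda_i<0$, then $|\lambda_i|\le\varphi_i\alpha_i=e_i^Ty_i$. So $\lambda$ is bounded below.

Suppose that $\|u^k\|\to\infty$ along a subsequence. We may assume that $\lambda_i$ is bounded for $i$ in a set $B$, and that $\lambda_i\to+\infty$ for $i\notin B$.

If $d|B|<n$, then $A_B$ has full column rank. Thus $\|z_B\|\le C\|z_{M\setminus B}\|$ on the null space of $A$, for some constant $C$. Then (2.4) holds for large $k$, contrary to Lemma 2.1.

Therefore $A_B$ has full row rank. Since $r_i(x)=\lambda_iy_i-e_i$ is bounded for $i\in B$, so is $x$. Consequently there is an index $i\notin B$, and $\lambda_iy_i$ is bounded. For this index, (2.2) and (2.3) give

$$-\varphi_i\left(\lambda_i^2\alpha_i+2\beta_i\lambda_i\|y_i\|^2\right)=\varepsilon^2(\lambda_iy_i)^TA_i^TAy .$$

Since $y_i=O(1/\lambda_i)$, we have $\varphi_i\to-1$ and $\lambda_i^2\alpha_i\to1/2$. The left side tends to $1/2$ and the right side to $0$, a contradiction. ∎

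## 3 Reduction to Convex Problems

We now find all stationary points of a single term $h(r,\cdot,\cdot)$. Put

$$D=2+t-2t^2,\qquad E=2-2t+t^2,$$

and let $t_*=(1+\sqrt{17})/4$ be the positive root of $D$. For $0<t<t_*$, define

$$s=\sqrt{\frac{2-t}{D}},\qquad \mu=t^2s^2,\qquad g=\frac{4t^2}{DEs},\qquad R=\mu s+g. \tag{3.1}$$

**Lemma 3.1** *The functions $\mu s$ and $g$ have positive derivatives, and $R$ is a diffeomorphism of $(0,t_*)$ onto $(0,\infty)$.*

**Proof.** We have $(\mu s)^2=t\,[t(2-t)/D]^3$, and the derivative of $t(2-t)/D$ is $(4-4t+3t^2)/D^2>0$. Also

$$g=4\,\frac{t^2}{E}\,(4-5t^2+2t^3)^{-1/2}.$$

Here $(t^2/E)'=2t(2-t)/E^2>0$, and the cubic decreases on $(0,5/3)$, which contains $(0,t_*)$. Finally, $R\to0$ as $t\downarrow0$ and $R\to\infty$ as $t\uparrow t_*$. ∎

**Lemma 3.2** *Every stationary point of $h(r,\cdot,\cdot)$ with $\lambda=0$ satisfies $\|y\|\le1$ and $r^Ty=0$. If $r=0$, there is no stationary point with $\lambda\ne0$. If $r\neq0$, there are exactly two:*

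*(i) the positive point $y=r/\|r\|$, $\lambda=\|r\|$, at which $h=0$;*

*(ii) the negative point $y=-s(t)\,r/\|r\|$, $\lambda=-\mu(t)$, where $R(t)=\|r\|$.*

*At both points the Hessian of $h$ in $(y,\lambda)$ is positive definite.*

**Proof.** With $e=\lambda y-r$, the stationarity conditions are

$$\lambda e+2\varphi\beta y=0,\qquad e^Ty=\varphi\alpha. \tag{3.2}$$

They imply $\lambda\|e\|^2+2\alpha\beta\varphi^2=0$. If $\lambda=0$, then $\varphi=0$, so $\|y\|\le1$ and $r^Ty=0$. If $\lambda>0$, then $e=0$ and $\varphi=0$, which gives (i).

Let $\lambda=-\mu<0$ and $s=\|y\|$, where $\mu$ and $s$ are for the moment unknown. By (F2), $\varphi\alpha>0$, so $s>0$. The first equation of (3.2) makes $e$ a positive multiple of $y$. Hence $r=-\mu y-e$ is a negative multiple of $y$, and (3.2) is equivalent to

$$y=-s\,r/\|r\|,\qquad 2\beta s^2=\alpha\mu,\qquad \|r\|=\mu s+\varphi\alpha/s. \tag{3.3}$$

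By the rational parametrization of a half circle, there are unique $\gamma>0$ and $t\in(0,2)$ with

$$\mu=\gamma t(2-t),\qquad 1-s^2=2\gamma(1-t).$$

The vector $(\mu,1-s^2)$ has length $\gamma E$. Thus $\varphi=2\gamma t$, $\alpha=2/E$ and $\beta=t^2/E$. The middle equation of (3.3) becomes $\mu=t^2s^2$, which is equivalent to $\gamma D=t$. Therefore $t<t_*$, the numbers $s$ and $\mu$ are given by (3.1), and

$$\varphi=2t^2/D,\qquad \|e\|=\varphi\alpha/s=g .$$

The last equation of (3.3) reads $\|r\|=R(t)$. By Lemma 3.1, this proves (ii).

At the positive point, the Hessian form in the direction $(\Delta y,\Delta\lambda)$ is $\|\lambda\Delta y+y\Delta\lambda\|^2+4(y^T\Delta y)^2$. It is positive definite.

At the negative point, reflection symmetry decouples the directions $\Delta y\perp r$. On these directions the Hessian is $(\lambda^2+2\varphi\beta)I$. It remains to consider the Hessian $H$ of

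$$(s,\mu)\mapsto\frac12(\mu s-R)^2+\frac12\psi(-\mu,1-s^2)^2 ,$$

with $R$ held fixed. Let $v_1=(s';\mu')$ and $v_2=(s;-\mu)$. Differentiating the stationarity conditions along the family (3.1) gives $Hv_1=R'(\mu;s)$. Hence

$$v_1^THv_1=R'(\mu s)'>0,\qquad v_2^THv_1=0 .$$

The curve $\theta\mapsto(s\exp\theta,\ \mu\exp(-\theta))$ has tangent $v_2$ at $\theta=0$, and $\mu s$ is constant along it. By convexity of $\psi$, the second derivative of $\psi(-\mu,1-s^2)$ along this curve is at least $\alpha\mu+4\beta s^2>0$. Since $\varphi>0$ and the point is stationary, $v_2^THv_2>0$. Thus $H$ is positive definite. ∎

Define $L(0)=0$ and

$$L(R(t))=\frac12g(t)^2+\frac{2t^4}{D^2},\qquad \ell(r)=L(\|r\|). \tag{3.4}$$

For $r\ne0$, $\ell(r)$ is the value of $h$ at the negative point. By stationarity,

$$\nabla\ell(r)=-e=g\,r/\|r\|. \tag{3.5}$$

Thus $L'=g>0$ and $L''=g'/R'>0$ on $(0,\infty)$, while $L'(0)=0$. It follows that $\ell$ is continuously differentiable, strictly convex and coercive, and that $\nabla^2\ell(r)$ is positive definite for $r\neq0$. From (3.1) and (3.4),

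$$L(R)\sim\frac{R^2}4\quad(R\downarrow0),\qquad L(R)\sim\frac{2t_*^{4/3}}{(2-t_*)^2}\,R^{4/3}\quad(R\to\infty).$$

When $A_N$ has full row rank, let $x_N$ be the unique minimizer of

$$F_N(x)=\sum_{i\in N}\ell(r_i(x)).$$

If also $r_j(x_N)\ne0$ for all $j\in M$, define $u_N=(x_N;y;\lambda)$ as follows. For $i\in N$, $(y_i,\lambda_i)$ is the negative point for $r_i(x_N)$. For $i\notin N$, it is the positive point.

**Proposition 3.1** *Suppose that $A_N$ has full row rank and that $r_j(x_N)\neq0$ for all $j\in M$. Then $u_N$ is a nondegenerate minimizer of $\Theta_0$. There is a neighborhood of $u_N$ in which $\Theta_\varepsilon$ has exactly one stationary point $u_N(\varepsilon)$ for each small $\varepsilon$. This point is a nondegenerate minimizer, it tends to $u_N$ as $\varepsilon\downarrow0$, and its set of negative multipliers is $N$.*

**Proof.** Lemma 3.2 and (3.5) show that $u_N$ is stationary. The $(y,\lambda)$ block of $\nabla^2\Theta_0(u_N)$ is positive definite by Lemma 3.2. Its Schur complement is the Hessian of the function obtained by eliminating $(y,\lambda)$. That Hessian is

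$$\nabla^2F_N(x_N)=\sum_{i\in N}A_i\nabla^2\ell(r_i(x_N))A_i^T,$$

which is positive definite. The rest follows from the implicit function theorem. ∎

## 4 The Number of Spurious Local Minimizers

Let $\mathcal N=\{N\subseteq M: d|N|>n\}$. Under (B1), $x_N$ is defined for every $N\in\mathcal N$. We consider the condition

**(B2)** $r_j(x_N)\ne0$ for all $N\in\mathcal N$ and $j\in M$.

**Lemma 4.1** *If $A$ satisfies (B1), then (B2) holds for almost every $a$.*

**Proof.** Fix $N\in\mathcal N$ and $j\in M$, and put $N'=N\setminus\{j\}$. Suppose that $r_j(x_N)=0$. Since $\nabla\ell(0)=0$, we have $\nabla F_{N'}(x_N)=0$.

If $d|N'|\ge n$, then $x_N=x_{N'}$. So $a_j=A_j^Tx_{N'}$, and the right side is a continuous function of the other $a_i$. Hence $a$ lies in a graph, which is a null set.

If $d|N'|<n$, then $A_{N'}$ has full column rank, so $r_i(x_N)=0$ for all $i\in N$. Then $(a_i)_{i\in N}$ lies in the range of $A_N^T$, which is a proper subspace. ∎

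**Theorem 4.1** *Assume (B1) and (B2). There is $\varepsilon_0\in(0,1]$, depending on the data, such that for $0<\varepsilon\le\varepsilon_0$ the spurious local minimizers of the merit function of $(P_\varepsilon)$ are precisely the points $u_N(\varepsilon)$, $N\in\mathcal N$. They are nondegenerate, and their number is*

$$\sum_{k>n/d}\binom mk .$$

*For the ESFL problem this number is $2^m-m-1$.*

**Proof.** Proposition 3.1 provides these minimizers, and their sign patterns distinguish them. Suppose that $\varepsilon_k\downarrow0$ and that $\Theta_{\varepsilon_k}$ has a further spurious local minimizer $u^k$. By Lemma 2.2, we may assume that $u^k\to\bar u=(\bar x;\bar y;\bar\lambda)$. The limit is stationary for $\Theta_0$. Put

$$N=\{i:\bar\lambda_i<0\},\qquad Z=\{i:\bar\lambda_i=0\}.$$

We first show that $r_i(\bar x)=0$ for $i\in Z$. Suppose that $i\in Z$ and $\bar r=r_i(\bar x)\neq0$. Let $v$ be the direction with $\Delta y_i=\bar r$, $\Delta\lambda_i=b>0$ and all other components zero. Since $u^k$ is stationary, (F4) gives, as $\theta\to0$,

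$$\Theta_{\varepsilon_k}(u^k+\theta v)\le\Theta_{\varepsilon_k}(u^k)+C_k\theta^2+O(|\theta|^3).$$

Here, with $y_i,\lambda_i,e_i,\varphi_i,\beta_i$ evaluated at $u^k$,

$$C_k=\frac{\varepsilon_k^2}2\|A_i\bar r\|^2+\frac12\|\lambda_i\bar r+by_i\|^2+b\,e_i^T\bar r+\varphi_i\beta_i\|\bar r\|^2+\frac{K_0}2\left(b^2+4(y_i^T\bar r)^2\right).$$

By Lemma 3.2, $\|\bar y_i\|\le1$ and $\bar y_i^T\bar r=0$. Also $\varphi_i\to0$ and $e_i\to-\bar r$. Hence

$$\limsup_k C_k\le\frac12(1+K_0)b^2-b\|\bar r\|^2 .$$

This is negative for small $b$, which contradicts the local minimality of $u^k$.

It follows that $e_i=0$ at $\bar u$ for all $i\notin N$. For $i\in N$, Lemma 3.2 and (3.5) give $e_i=-\nabla\ell(r_i(\bar x))\ne0$.

Suppose that $N\neq\emptyset$. By (2.1), the columns of $A_N$ are dependent and $\nabla F_N(\bar x)=0$. So $N\in\mathcal N$ and $\bar x=x_N$. By (B2), $Z$ is empty, and hence $\bar u=u_N$. Proposition 3.1 now gives $u^k=u_N(\varepsilon_k)$ for large $k$, contrary to the choice of $u^k$.

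Suppose that $N=\emptyset$. Then $Z\notin\mathcal N$, since otherwise $\bar x=x_Z$ would violate (B2). So $A_Z$ has full column rank, and every nonzero $z$ with $Az=0$ has a nonzero block outside $Z$. Thus (2.4) holds for $\bar\lambda$, and hence for $\lambda^k$ when $k$ is large. By Lemma 2.1, $u^k$ is not spurious. This contradiction completes the proof. ∎

The small parameter serves to control the coupling term $\|Ay\|^2$. When there are many terms, cancellation can do the same job.

**Theorem 4.2** *Fix $\omega>0$ and a probability distribution on $\Re^d$ that is symmetric about the origin and has compact support not containing the origin. Consider the ESFL problem with all weights equal to $\omega$ and with $m$ sites drawn independently from this distribution. There is $c>0$ such that, for all large $m$, with probability at least $1-\exp(-cm)$, the function $\Theta$ has at least $(1-\exp(-cm))2^m$ nondegenerate spurious minimizers.*

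**Proof.** Let $\mathcal K$ be the support of $a_i=\omega c_i$. By Lemma 3.2 and the implicit function theorem, the positive and negative points extend smoothly to stationary points of

$$(y,\lambda)\mapsto h(r,y,\lambda)+v^Ty$$

for $(r,v)$ near $\mathcal K\times\{0\}$. The sign of $\lambda$ and the definiteness of the Hessian are preserved. Let $V_\pm(r,v)$ be the values at these points.

The gradient $\nabla_vV_\pm$ is the corresponding $y$. The matrix $-\nabla^2_{vv}V_\pm$ is the $y$ block of the inverse Hessian, so it is positive definite. Moreover, $V_+(r,0)=0$ and $V_-(r,0)=\ell(r)$. By compactness, there are $\delta,\chi>0$, independent of $m$, such that

$$\nabla^2_{vv}V_\pm\preceq-\chi I,\qquad\nabla^2_{rr}V_-\succeq7\chi I,\qquad\nabla^2_{rr}V_+\succeq-\chi I$$

at $(r-z,v)$, whenever $r\in\mathcal K$ and $\|(z;v)\|\le\delta$.

Fix $N$ with $|N|\ge m/4$, and put

$$S(z,v)=\sum_{i\in N}V_-(a_i-z,v)+\sum_{i\notin N}V_+(a_i-z,v)-\frac{\|v\|^2}{2\omega^2}.$$

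On the ball of radius $\delta$ we have $\nabla^2_{zz}S\succeq\chi mI$ and $\nabla^2_{vv}S\preceq-\chi mI$. So $T_N=(\nabla_zS;-\nabla_vS)$ is strongly monotone there, with modulus $\chi m$. Suppose that

$$\|T_N(0)\|<\chi\delta m. \tag{4.1}$$

Then $T_N$ points outward on the boundary of the ball. By Brouwer's theorem it has a zero $(\bar z;\bar v)$ inside.

Let $\bar u$ consist of $\bar x=\bar z/\omega$ and the corresponding stationary points $(\bar y_i,\bar\lambda_i)$. The equation $\nabla_vS=0$ says that $\bar v=\omega^2\sum_i\bar y_i$. Now

$$\Theta(u)=\sum_i\left[h(a_i-\omega x,y_i,\lambda_i)+\bar v^Ty_i\right]-\frac{\|\bar v\|^2}{2\omega^2}+\frac12\Big\|\omega\sum_iy_i-\frac{\bar v}{\omega}\Big\|^2 .$$

The last term is convex and vanishes at $\bar u$. The first sum is stationary at $\bar u$. Its Hessian is positive definite, because both the $(y,\lambda)$ block and the Schur complement $\omega^2\nabla^2_{zz}S$ are. So $\bar u$ is a nondegenerate minimizer whose set of negative multipliers is $N$.

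The $i$th summand of $T_N(0)$ is an odd function of $a_i$, bounded independently of $m$ and $N$. The summands are therefore independent and have mean zero. Hoeffding's inequality [8], applied to each of the $2d$ coordinates, shows that (4.1) fails with probability at most $4d\exp(-c_1m)$. The constant $c_1>0$ does not depend on $m$ or $N$.

By Markov's inequality, except with probability $4d\exp(-c_1m/2)$, condition (4.1) fails for at most $2^m\exp(-c_1m/2)$ sets $N$. At most $2^m\exp(-m/8)$ sets have $|N|<m/4$. The theorem follows. ∎

For one class of problems, a short argument shows that other complementarity functions have the same defect.

**Proposition 4.1** *In (1.2) and (1.4), replace $\psi$ by any locally Lipschitz function with the same zeros such that $|\psi(p,q)|\to\infty$ as $\min\{p,q\}\to-\infty$. Suppose that each $A_i$ has full row rank and that no $r_i$ has a zero. Then, for all small $\varepsilon>0$, the function $\Theta_\varepsilon$ has at least $2^m-1$ spurious local minimizers.*

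**Proof.** Let $N\ne\emptyset$. Consider $\sum_{i\in N}h(r_i(x),y_i,\lambda_i)$ as a function of $x$ and $(y_i,\lambda_i)_{i\in N}$, subject to $\lambda_i\le0$. On its level sets, the growth of $\psi$ bounds $\lambda_i$ and $y_i$. This bounds $r_i(x)$, and hence $x$. So the minimizers form a nonempty compact set.

No minimizer has $\lambda_i=0$. Indeed, the $i$th term would then be at least $\frac12\|r_i\|^2$. For small $\mu>0$, the choice $y_i=-r_i/(2\|r_i\|)$, $\lambda_i=-\mu$ gives the smaller value $\frac12(\|r_i\|-\mu/2)^2+O(\mu^2)$.

For $i\notin N$, the $i$th term vanishes exactly at the positive point. Let $O_N$ be the open set where $\lambda_i<0$ for $i\in N$ and $\lambda_i>0$ otherwise. We have shown that the minimizers of $\Theta_0$ over $O_N$ form a nonempty compact set. On the boundary of a compact neighborhood of this set in $O_N$, the function $\Theta_0$ exceeds its minimum. For small $\varepsilon$, the minimum of $\Theta_\varepsilon$ over that neighborhood is therefore attained in the interior. ∎

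**Remark 1.** The hypotheses on the data hold when a facility is to be placed on a line and all sites lie off the line. In this case $f$ is smooth and strictly convex.

## 5 The Generalized Damped Newton Method

For problem (1.1), Algorithm 5.1 of [11] takes the following form.

**Algorithm 5.1**

**Step 0.** *Fix $u^0$, $\sigma\in(0,1/2)$, $\rho\in(0,1)$, $\eta>0$ and $\kappa>2$. Put $k=0$.*

**Step 1.** *Terminate if $\nabla\Theta(u^k)=0$. Take $W^k$ in the B-subdifferential of $\Phi$ at $u^k$, and seek a solution $\Delta^k$ of $W^k\Delta=-\Phi(u^k)$. Accept it if $\nabla\Theta(u^k)^T\Delta^k\le-\eta\|\Delta^k\|^\kappa$. If there is no solution, or it is not accepted, put $\Delta^k=-\nabla\Theta(u^k)$.*

**Step 2.** *Let $\tau_k$ be the largest $\tau\in\{1,\rho,\rho^2,\cdots\}$ with $\Theta(u^k+\tau\Delta^k)\le\Theta(u^k)+\sigma\tau\nabla\Theta(u^k)^T\Delta^k$.*

**Step 3.** *Put $u^{k+1}=u^k+\tau_k\Delta^k$, increase $k$, and return to Step 1.*

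We use the known fact that every accumulation point of an infinite run is stationary for $\Theta$; see [11, Theorem 5.1] and [2]. A finite run is regarded as converging to its last point. The results of this section hold for all parameter values and all choices in Step 1.

Suppose that the algorithm is applied to $(P_\varepsilon)$ and recorded in $x=\varepsilon\xi$. Its gradient direction is then $-\operatorname{diag}(\varepsilon^2I_n,I)\nabla\Theta_\varepsilon$. Since $\varepsilon\le1$, the acceptance test and the Cauchy–Schwarz inequality show that every recorded direction satisfies

$$\|\Delta^k\|\le\max\left\{\|\nabla\Theta_\varepsilon(u^k)\|,\ \left(\|\nabla\Theta_\varepsilon(u^k)\|/\eta\right)^{1/(\kappa-1)}\right\}. \tag{5.1}$$

The next lemma is a version of the capture theorem [1, Section 1.2], made uniform in $\varepsilon$.

**Lemma 5.1** *Let $\bar u$ be a nondegenerate minimizer of $\Theta_{\bar\varepsilon}$, where $\bar\varepsilon\in[0,1]$. Let $\bar u(\varepsilon)$ be its continuation by the implicit function theorem. There is a neighborhood $U$ of $\bar u$ such that, for all $\varepsilon\in(0,1]$ close to $\bar\varepsilon$, every run for $(P_\varepsilon)$ that enters $U$ converges to $\bar u(\varepsilon)$.*

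**Proof.** Choose $\delta>0$ so that, for $\varepsilon$ near $\bar\varepsilon$, $\Theta_\varepsilon$ is strongly convex on the ball $\|u-\bar u\|\le\delta$. By (5.1), there is $\delta_1\in(0,\delta/2)$ such that steps from the ball of radius $\delta_1$ are shorter than $\delta/2$, again for $\varepsilon$ near $\bar\varepsilon$. Choose $\theta$ with

$$\Theta_{\bar\varepsilon}(\bar u)<\theta<\min\{\Theta_{\bar\varepsilon}(u):\delta_1\le\|u-\bar u\|\le\delta\}.$$

For $\varepsilon$ near $\bar\varepsilon$, we still have $\Theta_\varepsilon>\theta$ on this shell, and $\Theta_\varepsilon<\theta$ on a fixed small ball $U$ about $\bar u$. Since the merit function decreases, a run that enters $U$ stays in the ball of radius $\delta_1$. Its accumulation points are stationary, and $\bar u(\varepsilon)$ is the only stationary point there. ∎

Taking $\varepsilon=\bar\varepsilon$ gives the following result.

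**Theorem 5.1** *Each spurious minimizer counted in Theorems 4.1 and 4.2 has a neighborhood from which Algorithm 5.1 converges to it.*

We turn to boundedness. One additional term can move a spurious minimizer to infinity.

**Theorem 5.2** *Let $\bar u=(\bar x;\bar y;\bar\lambda)$ be a nondegenerate minimizer of $\Theta$. Add to (1.1) a term $\|r_0(x)\|$, where $r_0(x)=a_0-A_0^Tx$, such that*

$$(A\bar y)^TA_0\,r_0(\bar x)>\frac12. \tag{5.2}$$

*Then there is a nonempty open set of starting points from which Algorithm 5.1, applied to the enlarged problem, generates an infinite sequence $(u^k,y_0^k,\lambda_0^k)$ with*

$$u^k\to\bar u,\qquad y_0^k\to0,\qquad\lambda_0^k\to+\infty .$$

**Proof.** For $\lambda_0>0$, replace $(y_0,\lambda_0)$ by the coordinates $e_0=\lambda_0y_0-r_0(x)$ and $\nu=1/\lambda_0$. Then $y_0=\nu(r_0(x)+e_0)$. With $q=1-\|y_0\|^2$, the enlarged merit function $\hat\Theta$ becomes

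$$\Gamma(u,e_0,\nu)=\Theta(u)+(Ay)^TA_0y_0+\frac12\|A_0y_0\|^2+\frac12\|e_0\|^2+\frac12\left(\frac{\nu q^2}{1+\sqrt{1+\nu^2q^2}}-q\right)^2 .$$

For $u$ near $\bar u$, this formula is smooth across $\nu=0$, and

$$\Gamma(u,e_0,0)=\Theta(u)+\frac12\|e_0\|^2+\frac12,\qquad \frac{\partial\Gamma}{\partial\nu}(\bar u,0,0)=(A\bar y)^TA_0r_0(\bar x)-\frac12>0 .$$

Choose $\delta>0$ so that $\Theta$ is strongly convex on $\|u-\bar u\|\le\delta$, and so that $\partial\Gamma/\partial\nu>0$ on

$$Q=\{\|u-\bar u\|\le\delta,\ \|e_0\|\le\delta,\ 0\le\nu\le\delta\}.$$

Then $P=(\bar u,0,0)$ is the unique minimizer of $\Gamma$ on $Q$. Also, no point of $Q$ with $\nu>0$ is stationary for $\hat\Theta$. The sets

$$Q_\theta=\{(u,e_0,\nu)\in Q:\ \nu>0,\ \Gamma<\Gamma(P)+\theta\}$$

shrink to $P$ as $\theta\downarrow0$. For small $\theta>0$ they are nonempty and open.

We claim that, for small $\theta$, every step from $Q_\theta$ is a gradient step and ends in $Q_\theta$. Consider any points with $\nu>0$ that tend to $P$. The Newton system contains the equation

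$$-\alpha_0\Delta\lambda_0+2\beta_0y_0^T\Delta y_0=-\varphi_0 .$$

Here $\alpha_0\to0$, $y_0\to0$ and $\varphi_0\to-1$. So the norm of any Newton direction tends to infinity. An accepted direction satisfies $\eta\|\Delta\|^\kappa\le-\nabla\hat\Theta^T\Delta=2\hat\Theta$, and the right side is bounded. Hence the gradient direction is eventually used.

In the original variables,

$$\nabla_u\hat\Theta=\nabla\Theta(u)+(A_0e_0;\ A^TA_0y_0;\ 0),\qquad \frac{\partial\hat\Theta}{\partial\lambda_0}=e_0^Ty_0-\varphi_0\alpha_0 . \tag{5.3}$$

Both expressions tend to zero, and step sizes are at most one. The successor points therefore satisfy $u^+\to\bar u$ and $\lambda_0^+\to+\infty$. Since $\hat\Theta$ decreases, $e_0^+$ is bounded, and so $y_0^+\to0$. The new value of $\hat\Theta$ is thus $\Gamma(P)+\frac12\|e_0^+\|^2+o(1)$, while the old value is $\Gamma(P)+o(1)$. Hence $e_0^+\to0$. The successors eventually lie in $Q$, and the claim follows because $\hat\Theta$ decreases.

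Fix such a $\theta$, and start in $Q_\theta$. The run cannot terminate or accumulate at a finite point, since that point would be stationary. All variables except $\lambda_0$ are bounded on $Q$. Therefore $\lambda_0^k\to+\infty$ and $y_0^k\to0$.

Since $\partial\hat\Theta/\partial\lambda_0$ is bounded on $Q_\theta$, we have $\sum_k\tau_k=\infty$. By Step 2, $\nabla\hat\Theta\to0$ along a subsequence. Now $\nabla_{y_0}\hat\Theta=\lambda_0e_0+O(1)$, so $e_0^k\to0$ along this subsequence. Then (5.3) gives $\nabla\Theta(u^k)\to0$, and hence $u^k\to\bar u$, along it. Since $\Gamma$ decreases, it tends to $\Gamma(P)$ along the whole run. As $P$ is the unique minimizer on the compact set $Q$, the whole run tends to $P$. ∎

## 6 Examples

**Example 1.** Take the four sites $(\pm3,\pm4)$ with unit weights. At $t=1$, (3.1) gives $s=\mu=1$ and $R=5$. By symmetry $x_M=0$, so $u_M$ is

$$x=0,\qquad y_i=-c_i/5,\qquad\lambda_i=-1 .$$

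Since $Ay=0$, adding $\frac12\|Ay\|^2$ to $\Theta_0$ preserves stationarity and positive definiteness. Thus $u_M$ is a nondegenerate minimizer of $\Theta$ itself, with $\Theta=40$. Here $x$ is optimal and only the multipliers are wrong.

**Example 2.** Let $A$ have full row rank, let $\min f>0$, and start with $y^0=0$ and $\lambda^0=0$. At any point with $y=0$ and $\lambda=0$, the Newton system contains the inconsistent equation $A^T\Delta x=a-A^Tx$. The gradient there is $(A(A^Tx-a);0;0)$.

So $y$ and $\lambda$ remain zero, and Algorithm 5.1 reduces to steepest descent on $\frac12\|A^Tx-a\|^2$. It converges to the least squares solution, at which $\Phi\ne0$. In particular, the starting point $u^0=0$ fails on every such problem.

**Example 3.** This example shows that positive initial multipliers do not protect the method. By (3.1),

$$\frac{Rs}{\mu}=s^2+\frac4{(2-t)E}.$$

This tends to $2$ as $t\downarrow0$ and equals $5$ at $t=1$. Fix $t_0\in(0,1)$ at which it equals $4$, and write $s_0,\mu_0,R_0$ for the corresponding values. Then $s_0<1$, because $D-(2-t)=2t(1-t)>0$ on $(0,1)$.

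Consider any ESFL problem with

$$\omega_1=\omega_2=1,\qquad c_1=-c_2,\qquad\|c_1\|=R_0,\qquad c_i\ne0\quad(i\ge3).$$

For $N=\{1,2\}$ we have $x_N=0$, and Proposition 3.1 applies.

**Proposition 6.1** *Let $\rho=1/2$. For such a problem there is a nonempty open set of points, with $\lambda_i>0$ and $\|y_i\|<1$ for all $i$, from which Algorithm 5.1 for $(P_\varepsilon)$ converges to $u_N(\varepsilon)$ whenever $\varepsilon>0$ is sufficiently small.*

**Proof.** Obtain $\hat u$ from $u_N$ by setting $\lambda_1=\lambda_2=0$. Then $\Phi$ is smooth near $\hat u$. We examine the first step as $(u^0,\varepsilon)\to(\hat u,0)$.

Suppose that Newton directions are accepted along some such sequence. By (5.1) they have a limit point. For $i=1,2$, this limit satisfies $\Delta\lambda_i=0$ and $\Delta x+y_i\Delta\lambda_i=c_i$. That is impossible, since $c_1\ne c_2$. So the first step is a gradient step when $(u^0,\varepsilon)$ is close to $(\hat u,0)$.

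The gradient direction tends to $\hat\Delta=-\nabla\Theta_0(\hat u)$. Its only nonzero components are $\Delta\lambda_1=\Delta\lambda_2=-R_0s_0=-4\mu_0$. Hence $\hat u+\frac14\hat\Delta=u_N$. With $q=1-s_0^2>0$, we have $\Theta_0(\hat u+\tau\hat\Delta)=2G(4\tau\mu_0)$, where

$$G(\mu)=\frac12(R_0-\mu s_0)^2+\frac12\psi(-\mu,q)^2 .$$

On $[0,\infty)$ the function $G$ is convex, with $G'(0)<0$ and $G'(\mu_0)=0$. Its derivative is also convex, since

$$G'''(\mu)=3q^3(q+\mu)(\mu^2+q^2)^{-5/2}>0 .$$

The trapezoid and midpoint inequalities for $G'$ give

$$G(\mu_0)-G(0)\le\frac12\mu_0G'(0)<\sigma\mu_0G'(0),\qquad G(2\mu_0)\ge G(0).$$

By convexity, $G(4\mu_0)\ge G(2\mu_0)$. Thus $\tau=1$ and $\tau=1/2$ strictly fail the test in Step 2, and $\tau=1/4$ strictly passes it.

These strict inequalities persist near $(\hat u,0)$, so $u^1\to u_N$. Now apply Lemma 5.1 with $\bar\varepsilon=0$. Finally, every neighborhood of $\hat u$ contains a nonempty open set on which $\lambda_i>0$ and $\|y_i\|<1$ for all $i$. ∎

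The computed location tends to $0$ as $\varepsilon\downarrow0$, whatever the other sites and weights are. For $m=3$ we have $f(0)\ge\omega_3\|c_3\|$, while $\min f\le f(c_3)$ and $f(c_3)$ does not depend on $\omega_3$. The objective value at the limit can therefore exceed the optimum by an arbitrarily large factor.

**Example 4.** We construct a planar three-site problem with unbounded iterates. Begin with two distinct sites and weights $\omega_1\ne\omega_2$, and let $N=\{1,2\}$. At $x_N$,

$$\omega_1\nabla\ell(r_1)+\omega_2\nabla\ell(r_2)=0 .$$

Since the sites are distinct, both residuals are nonzero, and they point in opposite directions. With $R(t_i)=\|r_i\|$, we get $\omega_1g(t_1)=\omega_2g(t_2)$.

If $Ay=0$ at $u_N$, then also $\omega_1s(t_1)=\omega_2s(t_2)$. But $g/s=4t^2/((2-t)E)$ is strictly increasing. This would force $t_1=t_2$, and then $\omega_1=\omega_2$. So $Ay\ne0$ at $u_N$.

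By Proposition 3.1, for small $\varepsilon$ the two-site ESFL problem $(P_\varepsilon)$ has a nondegenerate minimizer with $w=\varepsilon Ay\neq0$. Let $\bar\xi$ be its location. Add a third site $c_0$ of weight one, lying in the half-plane $w^T(c_0-\bar\xi)>1/2$ and off the line through the other two sites.

The resulting problem satisfies (A1)–(A4) of [11], and (5.2) holds. By Theorem 5.2, Algorithm 5.1 generates an unbounded sequence from a nonempty open set of starting points.

## 7 Conclusion

In this paper we described the spurious local minimizers of the merit function (1.2) through a family of convex problems, one for each set of negative multipliers. The description gives an exact exponential count under (B1) and (B2) after a change of unit. It gives an exponential lower bound at every fixed scale for the random problems of Theorem 4.2. The regularity assumptions of [11] guarantee neither that the damped Newton method reaches a solution nor that its iterates are bounded, and both failures occur on open sets of starting points.

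These results do not contradict the theorems of [11]. They do not apply to its smoothing method, which replaces $\lambda_i$ by a positive quantity, or to methods that enforce $\lambda\ge0$ at every iteration, as in [4]. We have not determined the exact count at an arbitrary scale, nor the size of the basins of attraction.

## References

[1] D.P. Bertsekas, *Nonlinear Programming*, second edition, Athena Scientific, Belmont, 1999.

[2] T. De Luca, F. Facchinei and C. Kanzow, A semismooth equation approach to the solution of nonlinear complementarity problems, *Mathematical Programming* 75 (1996) 407–439.

[3] F. Facchinei, A. Fischer and C. Kanzow, Regularity properties of a semismooth reformulation of variational inequalities, *SIAM Journal on Optimization* 8 (1998) 850–869.

[4] F. Facchinei, A. Fischer, C. Kanzow and J.-M. Peng, A simply constrained optimization reformulation of KKT systems arising from variational inequalities, *Applied Mathematics and Optimization* 40 (1999) 19–37.

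[5] A. Fischer, A special Newton-type optimization method, *Optimization* 24 (1992) 269–284.

[6] C. Geiger and C. Kanzow, On the resolution of monotone complementarity problems, *Computational Optimization and Applications* 5 (1996) 155–173.

[7] S. Görner and C. Kanzow, On Newton's method for the Fermat–Weber location problem, *Journal of Optimization Theory and Applications* 170 (2016) 107–118.

[8] W. Hoeffding, Probability inequalities for sums of bounded random variables, *Journal of the American Statistical Association* 58 (1963) 13–30.

[9] M.L. Overton, A quadratically convergent method for minimizing a sum of Euclidean norms, *Mathematical Programming* 27 (1983) 34–63.

[10] L. Qi and G. Zhou, A smoothing Newton method for minimizing a sum of Euclidean norms, *SIAM Journal on Optimization* 11 (2000) 389–410.

[11] G. Zhou, K.-C. Toh and D. Sun, Semismooth Newton methods for minimizing a sum of Euclidean norms with linear constraints, manuscript, National University of Singapore, August 2001.

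[12] G. Zhou, K.-C. Toh and D. Sun, Globally and quadratically convergent algorithm for minimizing the sum of Euclidean norms, *Journal of Optimization Theory and Applications* 119 (2003) 357–377.
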